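# Facets of bounded width: a finite basis for balanced induced subgraphs, and none for acyclic ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The width of a nontrivial facet of the balanced induced subgraph polytope $P(G)$ is the largest number of nodes of its support that a balanced set on the facet can omit. We prove that the coprime integer coefficients of a facet of width at most $t$ are bounded by a function of $t$. All such facets, over all signed graphs, arise from a finite list by subdividing edges and then adding edges and nodes of coefficient zero. For fixed $p$ we also obtain a linear relaxation of polynomial size that satisfies every valid covering inequality of pitch at most $p$. The coefficient bound and the finite list do not carry over to the acyclic induced subgraph polytope. It has facets of width at most four with exponentially large coefficients, and facets of pitch at most 17 with unbounded coefficients.

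*Key words:* Signed graphs, feedback node sets, facets of polyhedra, finite basis theorems, pitch.

## 1. Introduction

Graphs and digraphs are finite and loopless, and parallel edges are allowed. Each edge of a *signed graph* $G=(V,E)$ has sign $+1$ or $-1$. The sign of a walk is the product of the signs of its edges, and a cycle of sign $-1$ is *frustrated*. A node set is *balanced* if it induces no frustrated cycle. The polytope $P(G)$ is the convex hull of the incidence vectors of the balanced sets. For a digraph $D$, the polytope $Q(D)$ is defined in the same way from the node sets that induce no directed cycle.

The complement of a balanced (or acyclic) set is a *transversal*. We use the complementary variables $y=1-x$. Apart from the trivial bounds, every facet of either polytope is defined by a covering inequality

$$ay\ge\delta,\qquad a\ge0,\quad\delta>0. \tag{1.1}$$

When the coefficients are coprime integers we call $\delta$ the *defect*. Let $S$ be the support of $a$. The *width* of the facet is the maximum of $|Y\cap S|$ over the transversals $Y$ with $a(Y)=\delta$. An inequality (1.1) has *pitch* at most $p$ if any $p$ nodes of $S$ have total coefficient at least $\delta$. For a facet, the width is at most the pitch, and the pitch is at most the defect.

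Barahona and Mahjoub [1] studied both polytopes; see also [2, 9]. One of their constructions [1, Corollary 3.3] takes an edge of the support with an end $u$ of degree two, replaces it by a path of the same sign, and gives each new node the coefficient $a_u$. We call this *subdivision*. It turns facets into facets and preserves the defect. The facets of width one are frustrated cycle inequalities, and these all come from the cycle with two edges by subdivision.

We ask whether a finite list also generates the facets of width at most $t$. Every result of [1] has a directed counterpart, so we ask the same question for $Q(D)$.

The answer is yes for $P(G)$ and no for $Q(D)$. For signed graphs we bound the defect by a doubly exponential function of the width (Section 3) and deduce a finite basis (Section 4). Examples show that at least one exponential is needed (Section 5). For digraphs the defect is unbounded already at width four (Section 6).

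Lovász [12] and Lipták and Lovász [11] proved finite basis theorems for the stable set polytope, in terms of a parameter computed from the coefficients. The width only counts nodes, so here the coefficients have to be bounded first. Closest in spirit is the finite basis of Conforti and Kaibel [7] for Steiner cut dominants with a bounded number of terminals. Its direct analogue, for signed graphs that have one small transversal, is false (Example 5.3). A related finiteness conjecture for edge deletion in signed graphs appears in [4].

For fixed $p$, Bienstock and Zuckerberg [3] construct a relaxation of a covering problem that satisfies all valid inequalities of pitch at most $p$. Its size is polynomial in the size of the constraint matrix, which is exponential in our case. Fiorini, Huynh and Weltge [8] need only a small monotone formula for the feasible sets. Transversals have no such formula of polynomial size, because they include $s$–$t$ cuts as a special case [10]. Theorem 4.3 nevertheless gives a relaxation of polynomial size for $P(G)$.

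The proofs borrow three ideas: reducing transversals to cuts by fixing one transversal [14], the lattice of minimum cuts [13], and the familiar search for a homogeneous stretch in a long path decomposition.

We close with some notation. Write $\tau_a(G)$ for the least weight of a transversal, and $\tau(G)$ when all weights are one. A transversal of weight $\tau_a(G)$ is *tight*. Both polytopes are full-dimensional. Hence (1.1), with $\delta=\tau_a(G)$, defines a facet if and only if the tight transversals span $\mathbb R^V$. Equivalently, $b=0$ is the only vector with $b(Y)=0$ for every tight $Y$. This property survives restriction to the support. It also survives any deletion of edges that keeps the inequality valid. Finally, put

$$N(t)=(4t)^{8t},\qquad \Delta(t)=t^{N(t)}.$$

## 2. Chains of tight transversals

In this section $G$ is a signed graph with positive real weights $a$, and $\delta=\tau_a(G)>0$. We assume that every tight transversal has at most $t$ nodes.

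A *labelling* is a map $\sigma:V\to\{-1,0,1\}$. It *satisfies* an edge $uv$ if $\sigma(u)\sigma(v)$ is zero or equals the sign of $uv$. It is *feasible* if it satisfies all edges. The transversals are exactly the zero sets of feasible labellings. The *cost* of a labelling is the weight of its zero set, and a feasible labelling of cost $\delta$ is *tight*.

Fix a tight transversal $X$. Reversing the signs on a cut changes no transversal, so we assume that all edges of $G-X$ are positive.

Suppose two tight labellings agree on $X$. Their pointwise minimum and maximum are feasible. Indeed, on an edge of $G-X$ the condition reads $|\sigma(u)-\sigma(v)|\le1$, and on an edge meeting $X$ each new labelling coincides with one of the old ones. The two costs add up to $2\delta$, so both new labellings are tight.

By repeating this exchange we can sort all tight labellings with a given restriction to $X$ into a *chain*

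$$\sigma_0\le\sigma_1\le\dots\le\sigma_m,$$

without changing the multiset of labels at any node. Thus the zero sets of at most $3^t$ chains cover every node that lies in a tight transversal.

Consider one chain, and let $Y_l$ be the zero set of $\sigma_l$. For $i\le j$ put

$$V(i,j)=\{v:\sigma_i(v)<\sigma_j(v)\}\subseteq V\setminus X.$$

If $K$ is the node set of a component of $G[V(i,j)]$, then

$$a(K\cap Y_l)\ \text{ is the same for all } l\in[i,j]. \tag{2.1}$$

To see this, note that the neighbours of $K$ outside $K$ have constant labels on $[i,j]$. So we may use $\sigma_{l'}$ on $K$ and $\sigma_l$ elsewhere. This gives $a(K\cap Y_{l'})\ge a(K\cap Y_l)$ for any two indices in $[i,j]$.

We call $K$ a *piece over* $[i,j]$ if the common value in (2.1) is positive. Every node of $Y_i\cup\dots\cup Y_j$ lies in $Y_i\cap Y_j$ or in a piece. Every piece meets $Y_i$, so the number of pieces plus $|Y_i\cap Y_j|$ is at most $t$.

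A *port* of $K$ is a pair $(z,\varepsilon)$ such that $z\in Y_i\cap Y_j$ and an edge of sign $\varepsilon$ joins $z$ to $K$. The *order* of $K$ is

$$2\max_{i\le l\le j}|K\cap Y_l|+(\text{number of ports of }K).$$

It lies between $2$ and $2t$.

A subinterval $[i',j']$ is *regular* for $K$ if some piece over $[i',j']$ contains $K\cap Y_l$ for all $l\in[i',j']$ and has the same ports as $K$. In that case no node of $K$ lies in $Y_{i'}\cap Y_{j'}$.

A *band* is a piece $K$ over $[i,j]$ together with indices

$$i\le i_0<i_1<\dots<i_{4t+3}\le j$$

such that every interval $[i_{r-1},i_r]$ is regular for $K$. Its *core* is the union of the sets $K\cap Y_l$ over the middle interval $i_{2t+1}\le l\le i_{2t+2}$.

**Lemma 2.2.** *Let $\chi$ be a function on $V$ that takes at most $27^t t$ values on the core of each band. Then $\chi$ takes at most $N(t)-t-1$ values on the union of the tight transversals.*

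**Proof.** Let $K$ be a piece over $[i,j]$, and let $K'\subseteq K$ be a piece over a subinterval $[i',j']$. Put $Z=K\cap Y_{i'}\cap Y_{j'}$, and let $c$ be the number of other pieces over $[i',j']$ contained in $K$. For $l\in[i',j']$ we have

$$|K'\cap Y_l|\le|K\cap Y_l|-|Z|-c.$$

Each port of $K'$ is a port of $K$ or has the form $(z,+1)$ with $z\in Z$. So the order of $K'$ is at most that of $K$. Equality forces $Z=\emptyset$, $c=0$ and equal sets of ports, which means that $[i',j']$ is regular.

Put $m_k=27^t(4t)^{2k}$. We prove by induction on $k$ that $\chi$ takes at most $m_k$ values on $K\cap(Y_i\cup\dots\cup Y_j)$ whenever $K$ has order at most $k$. For $k=0$ there is no such piece.

Suppose that $K$ violates the bound for some $k\ge1$. Starting from $i_0=i$, let $i_r$ be the first index for which $\chi$ takes more than $tm_{k-1}$ values on $K\cap(Y_{i_{r-1}}\cup\dots\cup Y_{i_r})$. Each of these sets carries at most $tm_{k-1}+t$ values. Since

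$$(4t+3)(tm_{k-1}+t)\le m_k,$$

the process yields at least $4t+3$ intervals. By induction, an interval that is not regular carries at most $tm_{k-1}$ values. So all our intervals are regular, and they give a band whose core carries more than $27^tt$ values. This is a contradiction.

Each chain therefore contributes at most $tm_{2t}$ values. The total is at most $3^t\,t\,m_{2t}=81^t\,t\,(4t)^{4t}\le N(t)-t-1$. ∎

For the rest of the section fix a band. Write $C_l=K\cap Y_l$, and let $\lambda$ be the common weight of these sets.

Suppose $S\subseteq K$ meets every $C_i$–$C_j$ path in $G[K]$. Label $S$ by $0$, the nodes reachable from $C_i\setminus S$ in $G[K]-S$ by $1$, and the rest of $K$ by $-1$. These labels lie between $\sigma_i$ and $\sigma_j$, so together with $\sigma_i$ outside $K$ they are feasible. Hence $a(S)\ge\lambda$.

By the max-flow min-cut theorem, $G[K]$ carries a flow of value $\lambda$ from $C_i$ to $C_j$ whose load at each node $v$ is at most $a_v$. It saturates $C_i$ and $C_j$, and nothing enters $C_i$ or leaves $C_j$. Such flows, viewed as functions on oriented edges, form a polytope. Choose an extreme point $f$ with the smallest sum of coordinates, and let $F$ be the digraph of its support. Then $F$ has no directed cycle.

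A *route* is a directed $C_i$–$C_j$ path in $F$. Any given route has positive weight in some decomposition of $f$ into routes. Counting loads gives the following fact.

**(2.3)** *If $S\subseteq K$ meets every route, then $a(S)\ge\lambda$. If equality holds, every route meets $S$ exactly once and every node of $S$ is saturated.*

This applies to each $C_l$. So along a route, $\sigma_l$ is $1$ before the unique node of $C_l$ and $-1$ after it.

For $g<h$ put $U(g,h)=\{v\in K:\sigma_g(v)=-1,\ \sigma_h(v)=1\}$. If $C_g\cap C_h=\emptyset$, each route meets $C_g\cup U(g,h)\cup C_h$ in one subpath. That subpath runs from $C_g$ to $C_h$ and has its interior in $U(g,h)$. For the middle interval we write

$$L=C_{i_{2t+1}},\qquad R=C_{i_{2t+2}},\qquad U=U(i_{2t+1},i_{2t+2}).$$

The core consists of saturated nodes of $L\cup U\cup R$.

The next lemma is where we use that the graph is undirected.

**Lemma 2.4.** *Let $\rho$ be a labelling whose zero set $Y$ has at most $t$ nodes. Suppose $\rho$ satisfies all edges, except possibly one that has an end in $U$ and carries no flow. Then $a(Y)\ge\delta$. If equality holds, there is a set $U'$ with $U\subseteq U'\subseteq K$ such that $Y\cap U'$ is empty, or has weight $\lambda$ and meets every route.*

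**Proof.** Let $K_r$ be the piece that makes $[i_{r-1},i_r]$ regular. A label increases at most twice along the chain, so $Y$ meets at most $2t$ of these pieces. Choose $r\le2t+1$ and $s\ge2t+3$ such that $K_r$ and $K_s$ avoid $Y$.

Both pieces are connected by positive edges. Neither they nor their ports contain a node of $U$. Hence $\rho$ has a constant value $\eta\ne0$ on $K_r$ and a constant value $\eta'\ne0$ on $K_s$. Moreover, every port $(z,\varepsilon)$ of $K$ satisfies

$$\rho(z)\in\{0,\varepsilon\eta\}\cap\{0,\varepsilon\eta'\}.$$

Put $g=i_r$, $h=i_{s-1}$ and $U'=U(g,h)$. Then $U\subseteq U'$, $C_g\subseteq K_r$ and $C_h\subseteq K_s$.

Consider an edge from $U'$ to a node $w\notin U'$. If $w\in K$, then $\sigma_g(w)\le0\le\sigma_h(w)$, so $w\in C_g\cup C_h$. If $w\notin K$, its label is constant on $[i,j]$ and is compatible with both signs at the other end. That label is therefore zero, and the edge belongs to a port.

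*Case 1: $\eta=\eta'$.* Relabelling $U'$ by $\eta$ makes $\rho$ feasible. So $a(Y)-a(Y\cap U')\ge\delta$, which gives both assertions.

*Case 2: $\eta\ne\eta'$.* Now $\rho$ vanishes at all ports. Relabelling $C_g$ by $0$ and $U'$ by $\eta'$ makes $\rho$ feasible, so

$$a(Y)-a(Y\cap U')+\lambda\ge\delta.$$

Every route goes from $C_g$ to $C_h$ through $U'$ along positive edges that $\rho$ satisfies. It therefore meets $Y\cap U'$. By (2.3) we have $a(Y\cap U')\ge\lambda$, and both assertions follow. ∎

Say that $a$ is *rigid outside* $\Phi\subseteq V$ if zero is the only vector $b$ that vanishes on $\Phi$ and has $b(Y)=0$ for every tight $Y$. A facet corresponds to $\Phi=\emptyset$.

Given $\Phi$, let $\Phi'$ consist of $L$, $R$ and the saturated nodes of $\Phi\cap U$. We form a digraph $F'$ as follows.

- Split each $v\in L\cup U\cup R$ into two nodes $v'$ and $v''$.
- Replace each arc $uv$ of $F[L\cup U\cup R]$ by $u''v'$.
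- For $v\notin\Phi'$ add an arc $v'v''$ that carries the load of $v$.

Then $f$ induces a flow in $F'$. It has a supply $a_v$ at $v''$ for $v\in\Phi'\setminus R$ and a demand $a_v$ at $v'$ for $v\in\Phi'\setminus L$. It is conserved elsewhere.

**Lemma 2.5.** *If $a$ is rigid outside $\Phi$, then the underlying graph of $F'$ is a forest.*

**Proof.** A cycle of $F'$ gives a nonzero signed circulation $c$ in $F$ that changes loads only on $U\setminus\Phi'$. Let $b_v$ be the change of load at $v$ if $v$ is saturated, and zero otherwise. Since $f$ is an extreme point, $b\ne0$. Also $b$ vanishes on $\Phi$ and outside $U$.

Let $Y$ be tight, and take $U'$ from Lemma 2.4. Then $b(Y)=b(Y\cap U')$. If $Y\cap U'$ is not empty, it is saturated and meets every route exactly once, by (2.3). For small $\epsilon>0$, both $f$ and $f+\epsilon c$ are sums of routes of total weight $\lambda$. So both put a total load of $\lambda$ on $Y\cap U'$. Thus $b(Y)=0$ in all cases, contrary to rigidity. ∎

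## 3. Coefficients of facets of $P(G)$

**Lemma 3.1.** *Under the assumptions of Section 2, let $a$ be rigid outside $\Phi$. Suppose that all but at most $t$ nodes of $\Phi$ have one common weight $\theta\ge\delta/t$. Then $a$ takes at most $N(t)$ values.*

**Proof.** Consider a node $v$ in the core of a band. Either $v\in\Phi'$, or $a_v$ is the flow on an arc of the forest $F'$. In the second case $a_v$ equals the net supply on one side of that arc. In both cases

$$a_v=\sum_{u\in\Phi'}\varepsilon_ua_u\qquad\text{with }\varepsilon_u\in\{-1,0,1\}.$$

All but at most $3t$ nodes of $\Phi'$ have weight $\theta$. So $a_v$ lies in one of at most $27^t$ classes modulo $\theta$. Since $0<a_v\le\delta\le t\theta$, each class supplies at most $t$ values. Hence Lemma 2.2 applies with $\chi=a$.

By rigidity, a node that lies in no tight transversal belongs to $\Phi$. Such nodes add at most $t+1$ values. ∎

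**Theorem 3.2.** *For every signed graph $G$, a nontrivial facet of $P(G)$ of width at most $t$ has defect at most $\Delta(t)$. Its coprime integer coefficients are also at most $\Delta(t)$.*

**Proof.** Restrict to the support. By Lemma 3.1, with $\Phi=\emptyset$ and $\theta=\delta$, the vector $a$ takes $k\le N(t)$ values.

The equations $a(Y)=\delta$, for $Y$ tight, determine $a$. In their matrix, add up the columns of nodes with equal weight. The result has $k$ columns and rank $k$. Its rows are nonnegative integer vectors with sum at most $t$. By Cramer's rule and Hadamard's inequality, the numbers $a_v/\delta$ have a common denominator at most $t^k$. The coefficients are coprime, so $\delta\le t^k$.

Every node lies in a tight transversal, so $a_v\le\delta$. ∎

The next theorem covers inequalities that need not define facets.

**Theorem 3.3.** *Every inequality (1.1) of pitch at most $p$ that is valid for $P(G)$ is implied by $y\ge0$ and by valid inequalities (1.1) with integer coefficients and an integer right-hand side at most $\Delta(p)$.*

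**Proof.** Scale the right-hand side to one, and let $S$ be the support. The coefficient vector belongs to the polyhedron

$$\{a\in\mathbb R^S_+:\ a(Y)\ge1\text{ for all transversals }Y\text{ of }G[S],\ \ a(J)\ge1\text{ for all }J\subseteq S\text{ with }|J|=p\}.$$

It therefore dominates a convex combination of extreme points. Each extreme point $a$ gives a valid inequality $ay\ge1$. It suffices to show that $a$ has a common denominator at most $\Delta(p)$.

Let $S'$ be the support of $a$. Every subset of $S'$ of weight one has at most $p$ nodes. Let $\Phi$ consist of the nodes of $S'$ that lie in a $p$-subset of $S$ of weight one. Such a subset consists of $p$ lightest nodes of $S$. So if $\Phi\neq\emptyset$, all but fewer than $p$ of its nodes have the $p$-th smallest weight $\theta$, and $\theta\ge1/p$.

Suppose first that no transversal has weight one. Since $a$ is extreme, $\Phi=S'$, so $a$ takes at most $p$ values on $S'$. Otherwise $\tau_a(G[S'])=1$, and $a$ is rigid outside $\Phi$ because it is extreme. Then Lemma 3.1 gives at most $N(p)$ values.

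In either case $a$ is determined on $S'$ by equations $a(J)=1$ with $|J|\le p$. We conclude as in the proof of Theorem 3.2. ∎

## 4. Construction of facets from a finite basis

Call a pair $(G,a)$ *critical* if deleting any edge decreases $\tau_a$.

**Theorem 4.1.** *Let $ay\ge\delta$ define a facet of $P(G)$, where $\delta>0$ and all coefficients are positive integers. If $(G,a)$ is critical, then the inequality arises by subdivisions from a facet with the same right-hand side on a signed graph with at most $4\delta N(\delta)^2$ edges.*

**Proof.** Every node lies in a tight transversal, hence on a frustrated cycle. So all degrees are at least two.

The graph is connected. Otherwise split it into two parts with no edge between them. All tight transversals have the same positive weights $\delta_1,\delta_2$ in these parts. The vector equal to $\delta_2a$ on the first part and to $-\delta_1a$ on the second is then orthogonal to all of them.

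We apply Section 2 with $t=\delta$ and $\Phi=\emptyset$, and consider a band. For each edge, criticality gives a labelling of cost less than $\delta$ that satisfies all other edges. It has fewer than $t$ zeros. By Lemma 2.4, every edge with an end in $U$ must therefore carry flow, and so it belongs to $F[L\cup U\cup R]$.

By Lemma 2.5 this graph is a forest. Its leaves lie in $L\cup R$, so it has fewer than $2t$ nodes of degree at least three. Thus at most $4t$ nodes of the core have degree at least three in $G$. Let $\chi$ give distinct values to the nodes of degree at least three, and one further value to all other nodes. By Lemma 2.2, $G$ has at most $N(\delta)$ nodes of degree at least three.

Unless $G$ is a cycle, its edges split into *threads*. These are paths, possibly closed, whose ends have degree at least three and whose internal nodes have degree two.

We claim that at most $\delta$ threads share the same ends and the same sign. Suppose there are $\delta+1$. Delete an edge of one of them, and take a feasible labelling of cost less than $\delta$. One of the other threads has no internal zero. So either an end has label zero, or the two end labels agree with the common sign. In both cases we can relabel the interior of the first thread, without zeros, so that all its edges are satisfied. This contradicts validity. Hence there are at most $2\delta N(\delta)^2$ threads.

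Now let $u,v$ be adjacent nodes of degree two, and suppose that $G$ is not a cycle with two edges. The two nodes lie on the same cycles. So no tight transversal contains both, and either can replace the other in a transversal. Each lies in a tight transversal, whence $a_u=a_v$.

Suppress $u$, keeping the sign of the path through it. This preserves $\tau_a$. Replacing $u$ by $v$ is a surjective linear map that takes tight transversals to tight transversals. So the smaller graph carries a facet, and our inequality arises from it by subdivision.

Repeating this step leaves a cycle with two edges, or at most two edges on each thread. ∎

**Theorem 4.2.** *For every $t$ there is a finite list of signed graphs, each with a facet defining inequality, that has the following property. Let a nontrivial facet of $P(G)$ have width at most $t$ and support $S$. Then $G$ has a subgraph with node set $S$ on which the inequality arises by subdivisions from a member of the list.*

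**Proof.** By Theorem 3.2, the defect and the coefficients are at most $\Delta(t)$. Restrict to $S$ and delete edges until the pair is critical. Theorem 4.1 leads to a graph of bounded size with bounded integer coefficients. There are finitely many of these. ∎

Conversely, a family of facets generated in this way from a finite list has bounded defect, and hence bounded width. So bounded width characterizes such families.

We now turn to relaxations. As with wheel inequalities [5], we replace disjoint paths by walks.

**Theorem 4.3.** *Fix $p$. Given a signed graph $G$, one can construct in polynomial time a linear system whose projection contains $P(G)$ and satisfies*

*(i) every valid inequality (1.1) of pitch at most $p$, and*

*(ii) every nontrivial facet defining inequality of width at most $p$.*

**Proof.** Put $\Delta=\Delta(p)$. Let $H$ be a signed graph with at most $4\Delta N(\Delta)^2$ edges and no isolated node. Choose a map $\psi:V(H)\to V(G)$. For each edge $e=uv$ of $H$, choose a walk $W_e$ of positive length from $\psi(u)$ to $\psi(v)$ with the sign of $e$. Let $y(W_e)$ be the sum of $y$ over its internal nodes, counted with multiplicity. Consider the inequality

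$$\sum_{v\in V(H)}y(\psi(v))+\sum_{e\in E(H)}y(W_e)\ge\tau(H). \tag{4.4}$$

It is valid. Given a transversal $Y$ of $G$, take $\psi^{-1}(Y)$ and add one end of each edge whose walk has an internal node in $Y$. The result is a transversal of $H$.

Introduce a variable $\ell(u,v,\varepsilon)$ whenever a walk of positive length and sign $\varepsilon$ joins $u$ to $v$. Impose $0\le y\le1$ and

$$\ell(u,v,\varepsilon)\le0\quad\text{for each edge }uv\text{ of sign }\varepsilon,$$

$$\ell(u,w,\varepsilon\varepsilon')\le\ell(u,v,\varepsilon)+y(v)\quad\text{for each edge }vw\text{ of sign }\varepsilon'.$$

For each $H$ and $\psi$ for which the walks exist, impose (4.4) with the appropriate variable $\ell$ in place of $y(W_e)$. These constraints force $\ell$ to be at most the weight of every corresponding walk, and they allow it to equal the minimum. So the projection is described by the bounds and the inequalities (4.4). For fixed $p$ the system has polynomial size.

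By Theorems 3.2 and 3.3, it remains to derive each valid inequality $ay\ge d$ with nonnegative integer data and $1\le d\le\Delta$. Replace each node $v$ by $a_v$ copies. Replace each edge by all edges of the same sign between copies of its ends. For any transversal of the new graph, the nodes all of whose copies it contains form a transversal of $G$. So the new graph has $\tau\ge d$.

Take a minimal subgraph with $\tau\ge d$. Its components $H_i$ are critical for unit weights, and $\sum_i\tau(H_i)=d$. The inequality $y(V(H_i))\ge\tau(H_i)$ defines a facet of $P(H_i)$, by an argument of Chvátal [6]. Namely, if $Y$ is a minimum transversal of $H_i-uv$, then $Y\cup\{u\}$ and $Y\cup\{v\}$ are tight in $H_i$. A vector orthogonal to all tight transversals is therefore constant, and hence zero.

By Theorem 4.1, $H_i$ is a subdivision of one of our graphs $H$, with $\tau(H)=\tau(H_i)$. Mapping copies back to their nodes gives an inequality (4.4). The sum of these inequalities has right-hand side $d$ and coefficients at most $a$. ∎

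The degree of the polynomial grows very quickly with $p$, and we make no claim of practical use.

## 5. Some examples

Let $G_0$ be a graph with positive edges and positive node weights $a$. Let $(S_j,T_j)$, $1\le j\le q$, be pairs of node sets. A *$j$-separator* is a node set that meets every $S_j$–$T_j$ path. Assume that its least weight $\kappa_j$ is positive.

Add nodes $h_1,\dots,h_q$, called *hubs*, and give $h_j$ the weight $\kappa_j$. Join any two hubs by a positive and a negative edge. Join $h_j$ to $S_j$ by positive edges and to $T_j$ by negative edges. Call the result $G$.

**Lemma 5.1.** *Suppose that the multiples of $a$ are the only weightings of $G_0$ under which, for each $j$, all the $j$-separators of minimum $a$-weight have equal weight. Then $ay\ge\sum_j\kappa_j$ defines a facet of $P(G)$. Its width is $q-1$ plus the largest size of a minimum weight separator.*

**Proof.** A set is a transversal if and only if it contains all hubs, or contains all hubs but $h_j$ together with a $j$-separator. So the inequality is valid. The tight transversals are the set of all hubs and the sets of the second kind with a separator of minimum weight.

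Let $b$ be orthogonal to all of them. Then $\sum_jb(h_j)=0$, and $b(Z)=b(h_j)$ for every minimum $j$-separator $Z$. Hence $b=\mu a$ on $G_0$ and $b(h_j)=\mu\kappa_j$. The first equation gives $\mu=0$. ∎

Define the Fibonacci numbers by $\phi_{-1}=0$, $\phi_0=1$ and $\phi_{i+1}=\phi_i+\phi_{i-1}$.

**Example 5.2.** Let $G_0$ be complete on $u_0,\dots,u_n$, where $n\ge2$, and put $a(u_i)=\phi_i$. Use the $n$ pairs $(\{u_{i-1},u_i\},\{u_{i+1}\})$ for $0\le i<n$, omitting $u_{-1}$. The minimum separators of each pair are its two sides, and they force the Fibonacci recurrence.

We obtain a facet of width $n+1$ and defect at least $\phi_n$. So the bound of Theorem 3.2 must be at least exponential in $t$. We do not know whether a single exponential suffices.

**Example 5.3.** Let $G_0$ be the $n\times n$ grid with unit weights, where $n\geq 2$. Use the two pairs of opposite sides. For the left and right sides, every column is a minimum separator. So is a column with one node moved to an adjacent column. This forces equal weights along each row, and the other pair does the same along each column.

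We obtain a facet of defect $2n$ that has a tight transversal of only two nodes. Thus the maximum in the definition of width cannot be replaced by a minimum.

## 6. Acyclic induced subgraphs

Lemma 5.1 has a directed form. Start from an acyclic digraph $D_0$, and let separators meet directed paths. Join any two hubs by two opposite arcs. Add arcs from $h_j$ to $S_j$ and from $T_j$ to $h_j$. The transversals have the same description as before, so the same proof gives a facet of $Q(D)$.

**Theorem 6.1.** *For every even $n\ge2$ there is a digraph $D$ with $2n+3$ nodes such that $Q(D)$ has a facet of width at most four and defect $\phi_{n+1}$, whose coprime coefficients include $\phi_0,\dots,\phi_n$.*

**Proof.** The nodes of $D_0$ are $u_0,\dots,u_n$ and $v_0,\dots,v_{n-1}$. It has the following arcs whenever both ends exist:

- for odd $i$: $\ v_iv_{i+2},\ v_iu_i,\ v_iu_{i-1},\ u_{i+2}u_i,\ u_iu_{i-1},\ u_iu_{i+1}$;
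- for even $i$: $\ v_{i+2}v_i,\ u_iv_i,\ u_{i-1}v_i,\ u_iu_{i+2}$.

List the odd $v_i$ upwards, the odd $u_i$ downwards, the even $u_i$ upwards and the even $v_i$ downwards. All arcs point forward in this list, so $D_0$ is acyclic.

Put $k_i=\phi_n$ for odd $i$ and $k_i=\phi_{n-1}$ for even $i$. Set

$$a(u_i)=\phi_i,\qquad a(v_i)=k_i-\phi_{i-1}.$$

These weights are positive. The formulas give zero for the missing nodes $u_{-1},v_n,v_{n+1}$, which we omit from all sets below.

We use the *odd pair* $(\{v_1,u_0\},\{u_n\})$ and the *even pair* $(\{u_{n-1}\},\{v_0\})$. Put

$$Z_i=\{v_i,u_{i-1}\}\quad(0\le i\le n+1),\qquad Z_i'=\{v_{i+2},u_i,u_{i-1}\}\quad(0\le i\le n-1).$$

Both sets have weight $k_i$. We claim that the minimum separators of each pair are exactly these sets with $i$ of the corresponding parity.

Consider the odd pair, and let $i$ be odd. After deleting $Z_i$, the sources reach only odd $v_j$ with $j<i$, nodes $u_j$ with $j<i-1$, and even $v_j$. After deleting $Z_i'$ instead, the only further node they reach is $v_i$. So both sets are separators.

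Conversely, let $Z$ be a separator. Let $i$ be the least odd index with $v_i\in Z$, or $n+1$ if there is none. Let $j$ be the largest even index with $u_j\in Z$. It exists because of the path $u_0u_2\cdots u_n$.

- If $j\ge i-1$, then $a(Z)\ge\phi_n-\phi_{i-1}+\phi_j\ge\phi_n$. Equality holds only for $Z=Z_i$.
- If $j=i-3$, the path $v_1v_3\cdots v_{i-2}u_{i-2}u_{i-1}u_{i+1}\cdots u_n$ forces $u_{i-2}\in Z$. So $Z\supseteq Z'_{i-2}$.
- If $j<i-3$, the path $v_1v_3\cdots v_{j+3}u_{j+2}u_{j+4}\cdots u_n$ avoids $Z$, which is impossible.

This proves the claim for the odd pair. Reversing all arcs exchanges the roles of the two parities. The same argument then treats the even pair, with $i=n$ or $j=-1$ when the required node of $Z$ does not exist.

Now let $b$ be a weighting that is constant on the minimum separators of each pair, and give the missing nodes weight zero. The equation $b(Z_i')=b(Z_{i+2})$ reads

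$$b(u_{i+1})=b(u_i)+b(u_{i-1}).$$

So $b(u_i)=\mu\phi_i$, where $\mu=b(u_0)$. The sets $Z_{n+1}=\{u_n\}$ and $Z_n=\{u_{n-1}\}$ show that $b(Z_i)=\mu k_i$ for all $i$. Therefore $b=\mu a$.

The directed form of Lemma 5.1 gives a facet with right-hand side $\phi_n+\phi_{n-1}$ and width at most four. Its coefficients are coprime because $\phi_0=1$. ∎

The defect remains unbounded when every coefficient is at least a fixed fraction of it.

**Theorem 6.2.** *For every $n\ge2$ there is a digraph $D$ with $4n+12$ nodes such that $Q(D)$ has a facet of pitch at most $17$ and defect $17n-1$, whose coprime coefficients include $n,n+1,\dots,2n$.*

**Proof.** Take four disjoint directed paths $u_0\cdots u_n$, $v_0\cdots v_n$, $w_0\cdots w_n$ and $z_0\cdots z_n$. Set

$$a(u_i)=a(v_i)=2n-i,\qquad a(w_i)=a(z_i)=n+i.$$

Add all arcs of the forms $u_iw_{i+1}$, $v_iw_{i+1}$, $v_iz_{i+1}$ and $u_iz_i$. Add also $u_nw_0$, $v_nw_0$, $u_nz_0$ and $u_0w_0$. Every added arc goes from one of the first two paths to one of the last two, so the digraph is acyclic.

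The first pair is $(\{u_0,w_0\},\{u_n,w_n\})$. A separator contains a first node $u_i$ of the $u$-path and a last node $w_j$ of the $w$-path. If $j<i$, the arc $u_{i-1}w_i$ gives a path that avoids it. So $j\ge i$. The sets $\{u_i,w_i\}$ do separate, so they are exactly the minimum separators, and their weight is $3n$.

Define three more pairs in the same way from the paths $(v,w)$, $(v,z)$ and $(u,z)$. By the same argument, their minimum separators are the sets $\{v_i,w_i\}$, $\{v_i,z_i\}$ and $\{u_{i+1},z_i\}$, respectively. The weights are $3n$, $3n$ and $3n-1$.

The remaining four pairs are

$$(\{u_n\},\{w_0\}),\quad(\{v_n\},\{w_0\}),\quad(\{u_n\},\{z_0\}),\quad(\{u_0\},\{w_0,z_0\}).$$

In each of them every source has an arc to every sink. So the minimum separators are the two sides, with weights $n$, $n$, $n$ and $2n$.

Let $b$ be constant on the minimum separators of each pair. By the first three pairs, $b(u_i)+b(z_i)$ does not depend on $i$. By the fourth, neither does $b(u_{i+1})+b(z_i)$. Thus $b$ decreases by a fixed amount $\mu$ at each step of the $u$-path and the $v$-path, and it increases by $\mu$ at each step of the other two.

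The last four pairs give

$$b(u_n)=b(v_n)=b(w_0)=b(z_0),\qquad b(u_0)=2b(u_n).$$

Hence $b(u_n)=n\mu$ and $b=\mu a$.

The directed form of Lemma 5.1 gives a facet with right-hand side $17n-1$. Its coefficients include $n$ and $n+1$, so they are coprime. They are all at least $n$, so the pitch is at most $17$. ∎

Subdividing an arc as in [1, Theorem 6.1] preserves the defect. So do the addition of arcs and the addition of nodes of coefficient zero. Theorems 6.1 and 6.2 therefore give the following.

**Corollary 6.3.** *The analogues of Theorems 3.2 and 4.2 for $Q(D)$ fail for every $t\ge4$. They also fail for the facets of pitch at most $17$.*

For width at most two, the defining equations have the form $a_u=\delta$ or $a_u+a_v=\delta$, and they force $\delta\le2$. We have not settled whether the facets of $Q(D)$ of width three have bounded defect.
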